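\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Random products of $2\times2$ nonnegative matrices]
{A short proof of Thomas's theorem on random products of $2\times2$ nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n=A_1\cdots A_n$, where the factors are independent and have the same law, whose support is a finite set of $2\times2$ nonnegative matrices, not all diagonal and with no null product. Thomas proved that the normalized columns of $P_n$ almost surely converge at an exponential rate exactly when the two Lyapunov exponents differ. We give a short elementary proof of this equivalence and of the other assertions of his theorem. Both implications are read off one formula for the distance between two consecutive positions of a column. For invertible matrices with distinct exponents, the same formula gives the exact exponential rate.
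\end{abstract}

\maketitle

\section*{Introduction}

Let $\mathcal A=\{A(0),\dots,A(s-1)\}$ be a set of $2\times2$ nonnegative matrices, and let $\omega_1,\omega_2,\dots$ be independent random indices, each equal to $k$ with probability $p_k>0$. For a nonnegative column vector $V\ne0$ we put
$$
A_n=A(\omega_n),\qquad P_n=A_1\cdots A_n,\qquad x_n(V)=\frac{P_nV}{\|P_nV\|}.
$$
Vectors carry the norm-$1$, and the norm of a matrix is the larger of the norms of its columns. The normalized columns of $P_n$ are $x_n(e_1)$ and $x_n(e_2)$, where $e_1,e_2$ is the canonical basis. A sequence \emph{converges exponentially} if its distance to its limit is $O(\theta^n)$ for some $\theta<1$; the implied constant may depend on $\omega$ and $V$. The indices $n$ with $P_nV=0$ are skipped, except that when $P_n$ itself is eventually null we count the normalized columns and the normalized matrix as divergent.

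Let $\lambda_1(n)\ge\lambda_2(n)$ be the singular values of $P_n$. The limits $\rho_i=\lim_n\lambda_i(n)^{1/n}$ exist and are constant almost surely (Section~\ref{singular}); their logarithms are the Lyapunov exponents. Our subject is the following result.

\begin{thm}[{Thomas \cite[Theorem 1]{T}}]\label{main}
Suppose that the matrices of $\mathcal A$ are not all diagonal.

(i) Almost sure exponential convergence of the normalized columns of $P_n$ is equivalent to $\rho_1\ne\rho_2$.

(ii) If $\rho_1\ne\rho_2$ then, with probability $1$, every limit point of $P_n/\|P_n\|$ has rank $1$ and $x_n(V)$ converges exponentially for every nonnegative $V\ne0$.

(iii) If the matrices of $\mathcal A$ have no common left eigenvector, then $P_n/\|P_n\|$ diverges with probability $1$.
\end{thm}

The proof in \cite{T} classifies the sets $\mathcal A$ and decides in each class whether the columns converge exponentially and whether the exponents differ. It uses the Hilbert metric and Birkhoff's contraction coefficient when some product is positive. For triangular matrices it uses an explicit series, in three regimes, and the recurrence of a random walk.

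Here we compute instead the step $\|x_{n+1}(V)-x_n(V)\|$. For invertible matrices, either $V$ is a common eigenvector and every step is zero, or the steps have upper exponential rate exactly $\rho_2/\rho_1$. This gives both implications of (i), and (ii). No contraction estimate is needed, and triangular matrices need no separate treatment. Apart from the Furstenberg--Kesten theorem, which serves only to define $\rho_1$, we use the Borel--Cantelli lemma and the law of large numbers, for independent variables and for finite Markov chains.

The ingredients have antecedents. Bounding consecutive steps by a determinant is classical \cite{R,BL}. Aoun and Guivarc'h \cite[Section 6.3]{AG} combine it with moment estimates for cocycles to obtain exponential convergence in direction, for invertible matrices with a simple top exponent and vectors outside an invariant subspace. Lemma~\ref{growth} below is close to Hennion's law of large numbers \cite{H}, and for irreducible $\mathcal A$ it follows from a theorem of Protasov \cite{P} on the growth of the nonzero entries. The use of a short positive block at the end of the product appears in the work of B.~and L.~Gerencs\'er \cite{GG} on eventually positive products. There, as in \cite{AZ}, the rate is related to the Lyapunov gap through Oseledets' theorem. None of these results is used below. For (iii) we keep the argument of \cite{T}, which is already short and which Thomas \cite[Section 3]{T2} relates to one of Elsner and Friedland \cite{EF}.

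After some examples, Theorem~\ref{main} is proved in Sections~\ref{singular}--\ref{divergence}. Section~\ref{rank}, which is not needed for it, recovers the additional assertion of \cite{T} about convergence without a rate. Throughout, a \emph{product} is a finite, possibly empty, product of matrices of $\mathcal A$, and \emph{positive} means that all entries are positive. We write $\alpha$ for the smallest nonzero entry of the $A(k)$. Thus a nonzero entry of a product of $n$ factors is at least $\alpha^n$.

\begin{rem}\label{degenerate}
Almost surely every finite word occurs infinitely often in $\omega$. This settles two degenerate cases (compare \cite[Remark 2]{T}).

(i) If some product is null, then $P_n=0$ eventually and $\rho_1=\rho_2=0$, so the theorem holds by our convention. The convention is needed: if null matrices counted as having convergent columns, a single nonzero nilpotent matrix would contradict Theorem~\ref{main}(i). \emph{From now on no product is null.} In particular $\rho_1\ge\alpha>0$.

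(ii) If some $A(k)$ is singular, then some $P_m$ has rank $1$, and $\rho_2=0<\rho_1$. For $n\ge m$ all the nonzero vectors $P_nV$ lie on one half-line, in the range of $P_m$. So $x_n(V)$ is eventually constant, and the limit points of $P_n/\|P_n\|$ have rank $1$. This proves Theorem~\ref{main}(i) and (ii) in this case.
\end{rem}

\section{Some examples with one matrix}

The first two examples are special cases of those in \cite[Section 1]{T}. For $P_n=\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)^n$ we have $\rho_1=2$ and $\rho_2=1$. The second column grows like $2^n$, and its normalization moves by steps of order $2^{-n}$. The first column does not grow at the rate $\rho_1$, but it is an eigenvector and does not move at all.

For $P_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^n$ we have $\rho_1=\rho_2$, and the second normalized column moves by steps of length $\frac2{(n+1)(n+2)}$. For $P_n=I$ we also have $\rho_1=\rho_2$, but neither column moves. The hypothesis of Theorem~\ref{main} is there only to provide a column that moves.

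\section{The singular values and the determinant}\label{singular}

The theorem of Furstenberg and Kesten \cite{FK} states that, for independent identically distributed matrices with $\mathbb E\log^+\|A_1\|<\infty$, the sequence $\|A_1\cdots A_n\|^{1/n}$ converges almost surely to a finite constant. By the equivalence of norms this constant is $\rho_1$. The sequence $|\det P_n|^{1/n}$ also converges almost surely to a constant, by the law of large numbers. Since $|\det P_n|=\lambda_1(n)\lambda_2(n)$, the limit $\rho_2\le\rho_1$ exists, and almost surely
\begin{equation}\label{rates}
\|P_n\|^{1/n}\to\rho_1,\qquad|\det P_n|^{1/n}\to\rho_1\rho_2.
\end{equation}

We need two elementary formulas. For nonnegative $M$ and $V$ we have $\|MV\|=V_1\|Me_1\|+V_2\|Me_2\|$, whence
\begin{equation}\label{norm}
\min(V_1,V_2)\,\|M\|\le\|MV\|\le\|V\|\,\|M\|.
\end{equation}
Next, the identity $\frac a{a+c}-\frac b{b+d}=\frac{ad-bc}{(a+c)(b+d)}$, also used in \cite[Section 2]{T}, gives
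\begin{equation}\label{distance}
\|x_n(V)-x_n(W)\|=\frac{2\,|\det P_n|\,|\det(V,W)|}{\|P_nV\|\,\|P_nW\|}.
\end{equation}

\section{The growth of $P_nV$}

\begin{lem}\label{growth}
Suppose that all the $A(k)$ are invertible. With probability $1$, $\|P_nV\|^{1/n}\to\rho_1$ for every nonnegative $V\ne0$ which is not a common eigenvector of the $A(k)$.
\end{lem}

\begin{proof}
By (\ref{rates}) and (\ref{norm}) this holds for all positive $V$ at once. It remains to bound $\|P_ne_j\|$ from below when $e_j$ is not a common eigenvector.

\emph{Suppose that $Me_j$ is positive for some product $M$.} Let $C\in\mathcal A$ have the smallest determinant, and let $L$ be the number of factors of $MC$. For any product $Y$, one of $Y$ and $CY$ has a positive determinant, since $\det Y<0$ forces $\det C<0$. That matrix has positive diagonal entries, so one of $MYe_j$ and $MCYe_j$ is positive.

Now apply $A_n,A_{n-1},\dots$ successively to $e_j$. A positive vector stays positive, because no $A(k)$ has a null row. Hence, whatever factors have already been applied, the vector is positive after $L$ more factors with conditional probability at least $\delta=(\min_kp_k)^L$. With $\ell=\lfloor\sqrt n\rfloor$, the vector $W_n=A_{n-\ell+1}\cdots A_ne_j$ therefore fails to be positive with probability at most $(1-\delta)^{\lfloor\ell/L\rfloor}$, which is summable in $n$. By the Borel--Cantelli lemma, $W_n$ is almost surely positive for all large $n$, and then (\ref{norm}) gives
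$$
\|P_ne_j\|=\|P_{n-\ell}W_n\|\ge\alpha^\ell\|P_{n-\ell}\|.
$$
The $n$th root of the right-hand side tends to $\rho_1$.

\emph{Suppose that no $Me_j$ is positive.} These vectors then lie on the two axes, and they reach both because $e_j$ is not a common eigenvector. So every $A(k)$ permutes the axes, and at least one exchanges them. Row $i_0$ of $P_n$ has a single nonzero entry, say in column $i_n$, and this entry equals $\prod_{m=1}^nA(\omega_m)_{i_{m-1}i_m}$. The pairs $(i_{m-1},\omega_m)$ determine the factors and form a Markov chain on $\{1,2\}\times\{0,\dots,s-1\}$. The chain is irreducible because some $A(k)$ exchanges the axes. Along a finite irreducible chain, the averages of a function converge almost surely to a constant independent of the initial law \cite[Theorem 1.10.2]{N}. Taking logarithms, we see that the $n$th roots of the two nonzero entries of $P_n$ have the same limit. One of these entries is $\|P_ne_j\|$ and the larger one is $\|P_n\|$, so $\|P_ne_j\|^{1/n}\to\rho_1$.
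\end{proof}

\section{The exponential convergence of $\frac{P_nV}{\|P_nV\|}$}

\begin{proof}[Proof of Theorem~\ref{main}(i) and (ii)]
By Remark~\ref{degenerate} we may suppose that all the $A(k)$ are invertible. Fix an $\omega$ in which every index occurs infinitely often and for which (\ref{rates}) and the conclusion of Lemma~\ref{growth} hold.

If $V$ is a common eigenvector of the $A(k)$, then $x_n(V)$ is constant. Suppose that it is not. Formula (\ref{distance}) with $W=A_{n+1}V$ reads
\begin{equation}\label{step}
\|x_{n+1}(V)-x_n(V)\|=\frac{2\,|\det P_n|}{\|P_nV\|\,\|P_{n+1}V\|}\ |\det(V,A_{n+1}V)|.
\end{equation}
The $n$th root of the fraction tends to $\rho_1\rho_2/\rho_1^2$. The last factor takes finitely many values and is nonzero infinitely often. Hence
\begin{equation}\label{exact}
\limsup_{n\to\infty}\|x_{n+1}(V)-x_n(V)\|^{1/n}=\frac{\rho_2}{\rho_1}.
\end{equation}
A sequence converges exponentially if and only if its steps tend to $0$ exponentially. So $x_n(V)$ converges exponentially if and only if $\rho_2<\rho_1$.

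Since the $A(k)$ are not all diagonal, at least one of $e_1,e_2$ is not a common eigenvector. This proves (i) and the convergence in (ii). Finally, if $\rho_2<\rho_1$ then $\det(P_n/\|P_n\|)\to0$ by (\ref{rates}). The limit points of $P_n/\|P_n\|$ then have norm $1$ and determinant $0$, hence rank $1$.
\end{proof}

\begin{rem}
Suppose that the $A(k)$ are invertible, that $\rho_2<\rho_1$ and that $V$ is not a common eigenvector. Then (\ref{exact}) shows that the distance $\varepsilon_n$ from $x_n(V)$ to its limit satisfies $\limsup_n\varepsilon_n^{1/n}=\rho_2/\rho_1$ almost surely. Indeed $\varepsilon_n$ is at most the sum of the remaining steps, and the $n$th step is at most $\varepsilon_n+\varepsilon_{n+1}$.
\end{rem}

\section{The divergence of the normalized matrix}\label{divergence}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Put $Q_n=P_n/\|P_n\|$, so that
$$
Q_nA_{n+1}=\|Q_nA_{n+1}\|\,Q_{n+1}.
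$$
Suppose that $Q_n\to Q$ for an $\omega$ in which every index occurs infinitely often. Passing to the limit along the $n$ with $\omega_{n+1}=k$, we get $QA(k)=\|QA(k)\|\,Q$ for each $k$. Since $\|Q\|=1$, some row of $Q$ is nonzero, and it is a common left eigenvector.
\end{proof}

The proof of Theorem~\ref{main} is complete.

\section{The rank one property when the exponents may coincide}\label{rank}

Formula (\ref{distance}) also yields the complement stated in the abstract of \cite{T}.

\begin{pro}
Suppose that no product is null, and that some $A(k)$ is neither an invertible diagonal matrix nor an invertible antidiagonal matrix. With probability $1$, every limit point of $P_n/\|P_n\|$ has rank $1$ and $x_n(V)$ converges for every nonnegative $V\ne0$.
\end{pro}

\begin{proof}
By Remark~\ref{degenerate} we may suppose that all the matrices are invertible. Then some $B=A(k)$ has at most one zero entry; let $W=Be_j$ be a positive column of $B$. Put $D_n=|\det P_n|/\|P_n\|^2$, and let $I_n$ be the segment joining the normalized columns of $P_n$, of length $|I_n|$. These segments are nested.

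If $\omega_{n+1}=k$, then $x_n(W)$ is an endpoint of $I_{n+1}$. By (\ref{distance}) its distance to each endpoint of $I_n$ is at least $cD_n$, where $c=2\min(W_1,W_2)/\|W\|$. So in this case $|I_n|-|I_{n+1}|\ge cD_n$. As $\omega_{n+1}$ is independent of $D_n$, taking expectations and summing gives
$$
c\,p_k\sum_n\mathbb E\,D_n\le|I_0|=2.
$$
Thus $\sum_nD_n<\infty$ almost surely. In particular $D_n\to0$, which gives the rank one property. For positive $V$ the steps (\ref{step}) are $O(D_n)$, by (\ref{norm}) applied to $V$ and to $A_{n+1}V$, so $x_n(V)$ converges.

It remains to treat the two columns. If all the determinants are positive, the normalized columns are the endpoints of the nested segments $I_n$ in a fixed order, so they converge. Otherwise take $C\in\mathcal A$ with $\det C<0$, and let $l$ be the index of a positive row of $B$. The $(j,l)$ entry is positive either in the identity matrix or in $C$, so one of $BB$ and $BCB$ is a positive matrix $N$. Almost surely, for infinitely many $n$, the factors following $P_n$ are those of $N$. By (\ref{norm}) and (\ref{distance}) the normalized columns of $P_nN$ are at distance $O(D_n)$ from each other. Hence the segments shrink to a point, and both normalized columns converge to it.
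\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} R. Aoun and Y. Guivarc'h, \emph{Random matrix products when the top Lyapunov exponent is simple}, arXiv:1705.09593.

\bibitem{AZ} R. Atar and O. Zeitouni, \emph{Lyapunov exponents for finite state nonlinear filtering}, SIAM J. Control Optim. \textbf{35} (1997), 36--55.

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.

\bibitem{EF} L. Elsner and S. Friedland, \emph{Norm conditions for convergence of infinite products}, Linear Algebra Appl. \textbf{250} (1997), 133--142.

\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices}, Ann. Math. Statist. \textbf{31} (1960), 457--469.

\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, \emph{Tight bounds on the convergence rate of generalized ratio consensus algorithms}, arXiv:1901.11374.

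\bibitem{H} H. Hennion, \emph{Limit theorems for products of positive random matrices}, Ann. Probab. \textbf{25} (1997), 1545--1587.

\bibitem{N} J. R. Norris, \emph{Markov Chains}, Cambridge University Press, 1997.

\bibitem{P} V. Yu. Protasov, \emph{Asymptotics of products of nonnegative random matrices}, Funktsional. Anal. i Prilozhen. \textbf{47} (2013), no.~2, 68--79.

\bibitem{R} M. S. Raghunathan, \emph{A proof of Oseledec's multiplicative ergodic theorem}, Israel J. Math. \textbf{32} (1979), 356--362.

\bibitem{T} A. Thomas, \emph{Almost sure convergence of products of $2\times2$ nonnegative matrices}, arXiv:1302.4715.

\bibitem{T2} A. Thomas, \emph{Normalized image of a vector by an infinite product of nonnegative matrices}, arXiv:2205.09044.

\end{thebibliography}

\end{document}
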